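# Tight Bounds for Randomized Online Load Balancing with Few Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online load balancing on $m$ unrelated machines when every job has at most $d$ permissible machines. Caragiannis (SODA 2008) proved that the best deterministic competitive ratio under the $L_p$ norm is $1/(2^{1/p}-1)$, already for $d=2$, and that randomization can beat it against oblivious adversaries. We find the limits of randomization for every fixed $d\ge2$, by lower bounds and matching algorithms. Let $\alpha=(\frac d{d-1})^d$ and $\beta=2+\frac1{d-1}$.

Against adaptive online adversaries, with costs measured by $p$-th moments and $m$ unrestricted, the optimal ratio is exactly $(\beta-1)^{1/p}/(\beta^{1/p}-1)$ for every $p>1$. Against oblivious adversaries it is $p/\ln\alpha+O(\sqrt p)$. For the makespan, the two optimal ratios are $(1+o(1))\log_\beta m$ and $(1+o(1))\log_\alpha m$. In particular, the three classical adversaries force ratios asymptotic to $\log_2m$, $\log_3m$ and $\log_4m$ in online graph balancing. We also show that algorithms with independent random choices, such as that of Caragiannis, cannot beat $(1-o(1))\log_\beta m$ for the makespan even against oblivious adversaries.

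## 1 Introduction

An instance of load balancing on unrelated machines consists of $m$ machines and a sequence of jobs. Job $i$ has a non-empty set $M_i$ of permissible machines, and it adds a weight $w_{ij}>0$ to the load of the machine $j\in M_i$ that receives it. The objective is the $L_p$ norm $|\ell|_p$ of the load vector $\ell$; the case $p=\infty$ is the makespan. We say that an instance has *$d$ choices* if $|M_i|\le d$ for all $i$. In the *restricted assignment* model, a job has the same weight on all its permissible machines. Restricted assignment with two choices is known as *graph balancing* [13].

An online algorithm places each job irrevocably when it arrives. Ben-David et al. [7] distinguish three adversaries for randomized algorithms. An *oblivious* adversary fixes the jobs in advance and pays the optimal cost. An *adaptive online* adversary chooses each job after seeing the earlier decisions of the algorithm, but must also schedule the job at once. An *adaptive offline* adversary chooses jobs adaptively and schedules them in hindsight; against it, randomization gives no advantage [7].

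For the makespan under restricted assignment, Azar et al. [5] showed that the best deterministic ratio is $\log_2m+O(1)$. A knockout tournament gives the lower bound with two choices. Their lower bound of $\ln m$ for randomized algorithms uses large permissible sets. With two choices, a folklore random halving argument gives only $\frac12\log_2m-O(1)$. On unrelated machines, Aspnes et al. [2] obtained ratio $O(\log m)$, and Caragiannis [10] obtained $e\log_2m$ deterministically. Two choices have recently been studied under stochastic and random-order arrivals [4, 6]; our inputs are adversarial.

For finite $p$, Awerbuch et al. [3] proved that the deterministic ratio is $\Theta(p)$. Caragiannis [10] showed that it equals $1/(2^{1/p}-1)$, using the greedy algorithm and a weighted tournament with two choices. He also introduced the randomized algorithm Balance, which samples machines independently according to Wardrop equilibria. Against oblivious adversaries its ratio is $\sqrt5$ for $p=2$ and at most $1.222p$ for integers $p\le137$. For the squared $L_2$ norm, the bound $5$ was lowered to $4.9843$ by Borst and Kashaev [8] and to $4.69$ by Huang et al. [16]. Fractional algorithms achieve ratio $p$ [15]. The lower bound of $4$ for the squared $L_2$ norm in [8] again uses large permissible sets.

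Two choices therefore suffice to defeat deterministic algorithms. This paper asks how much randomization gains on such instances, and how much of the gain depends on the adversary being oblivious. We are not aware of earlier tight bounds for either question. The answers involve the constants
$$\alpha=\Big(\frac d{d-1}\Big)^d\qquad\text{and}\qquad\beta=2+\frac1{d-1}.$$
All our lower bounds use restricted assignment, and all our upper bounds hold on unrelated machines. For finite $p$, the cost of a random schedule is $(\mathbb E|\ell|_p^p)^{1/p}$, as in the analyses of [8, 10, 16], and the number of machines is unrestricted.

In Section 3 we prove that the optimal ratio against adaptive online adversaries is exactly
$$R_{p,d}=\frac{(\beta-1)^{1/p}}{\beta^{1/p}-1}$$
for all $p>1$ and $d\ge2$. This tends to $1/(2^{1/p}-1)$ as $d\to\infty$, so on general instances the gain found in [10] disappears against this adversary. For $p=2$, the ratio $\sqrt5$ of Balance is attainable against it if and only if $d\le5$. For $d=2$ and $d=3$ the squared ratios are $2+\sqrt3\approx3.73$ and about $4.44$. Both are below the general guarantee $4.69$, which holds against the weaker adversary. For the makespan and fixed $d$, the optimal ratio is $(1+o(1))\log_\beta m$.

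In Section 4 we turn to oblivious adversaries. For fixed $d$, the optimal ratios are $p/\ln\alpha+O(\sqrt p)$ and $(1+o(1))\log_\alpha m$. Thus the folklore bound for two choices is asymptotically optimal. For the makespan, we also prove that independent random choices cannot beat $(1-o(1))\log_\beta m$. The optimal ratios for graph balancing are as follows.

| Adversary | $L_p$ norm | Makespan |
|---|---|---|
| adaptive offline [5, 10] | $1/(2^{1/p}-1)\sim p/\ln2$ | $\sim\log_2m$ |
| adaptive online (Section 3) | $2^{1/p}/(3^{1/p}-1)\sim p/\ln3$ | $\sim\log_3m$ |
| oblivious (Section 4) | $\sim p/\ln4$ | $\sim\log_4m$ |

Section 2 contains definitions and two tools, and Section 5 lists the remaining gaps.

## 2 Preliminaries

We write $\Lambda_{ij}$ for the load that the algorithm has on machine $j$ after job $i$, and $\Lambda_j$ for its final load. The adversary puts job $i$ on machine $k_i$, and its final loads are $\ell_j^*$. We write $z^+=\max\{z,0\}$.

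An adaptive online adversary picks job $i$ and $k_i$ together, knowing how the algorithm placed the earlier jobs. The algorithm does not see $k_i$. Each adversary releases a bounded number of jobs. An algorithm is *$c$-competitive* if, for every adversary of the given type,
$$\mathbb E|\Lambda|_p^p\le c^p\,\mathbb E|\ell^*|_p^p\quad(p<\infty),\qquad \mathbb E|\Lambda|_\infty\le c\,\mathbb E|\ell^*|_\infty\quad(p=\infty).$$
These conditions are linear in the expectations, so private coins do not strengthen an adversary. We use such coins in lower bounds and assume deterministic adversaries in upper bounds.

For finite $p$, one can instead compare the expected norms. Our lower bounds hold under that definition too. Upper bounds against oblivious adversaries carry over by Jensen's inequality, and Corollary 3.1 treats the adaptive case. The weights in our constructions can be made integral by scaling and rounding up, at an arbitrarily small loss.

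We use the subgaussian norm $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. It is standard that if $\|X_j\|_{\psi_2}\le1$ for $j=1,\dots,m$, then $(\mathbb E|X_j|^p)^{1/p}=O(\sqrt p)$ and $\mathbb E\max_j|X_j|=O(\sqrt{\log m})$.

**THEOREM 2.1** (Kulkarni, Reis and Rothvoss [17, Theorem 1]). *There is a randomized online algorithm that, for any sequence of vectors $v_1,v_2,\ldots\in\mathbb R^m$ fixed in advance with $|v_i|_2\le1$, chooses signs $\xi_i\in\{-1,1\}$ such that $\|\langle\sum_{i\le t}\xi_iv_i,u\rangle\|_{\psi_2}\le10$ for every $t$ and every unit vector $u$. It need not know the length of the sequence.*

Our makespan algorithms keep an estimate $T$ of the adversary's cost, as in [2]. Doubling the estimate would spoil the leading constant, so we raise it slowly and keep the old loads in the potential.

Fix $0<\lambda\le\ln4$ and $0<\epsilon\le1/4$, and let $K=4/\epsilon^2$. The *stage scheme* starts with $T=\min_{j\in M_1}w_{1j}$. During a stage, let $\Phi=\sum_je^{\lambda\ell_j/T}$, where $\ell_j$ is the current load including all earlier stages. Let $\Phi_0$ be the value of $\Phi$ at the start of the stage. A job is handled as follows.

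* If all its weights exceed $T$, the stage ends and the job passes to the next stage.
* Otherwise, we delete from $M_i$ the machines with $w_{ij}>T$, and a routine assigns the job, possibly fractionally. If now $\Phi>K\Phi_0$, the stage ends.

The next stage starts immediately, with estimate $(1+\epsilon)T$. An ending is *false* if the adversary's makespan on the jobs released so far is at most $T$. An ending of the first kind is never false.

**LEMMA 2.1.** *Suppose that every stage, conditioned on the history at its start, ends falsely with probability at most $\epsilon$. Then the final loads $\ell$ and the final estimate $T_f$ satisfy*
$$|\ell|_\infty\le\frac{T_f}\lambda\Big(\ln m+\frac2\epsilon\ln(4K)\Big)\qquad\text{and}\qquad\mathbb ET_f\le\frac{1+\epsilon}{1-2\epsilon}\,\mathbb E|\ell^*|_\infty.$$
*For $\epsilon=1/\sqrt{\ln m}$, the competitive ratio is therefore at most $(1+o(1))(\ln m)/\lambda$.*

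*Proof.* The estimates $T_s$ of the stages sum to at most $2T_f/\epsilon$. Consider $Z=T\ln(\Phi/m)$, which is initially $0$. By the power mean inequality, raising $T$ with the loads fixed does not increase $Z$. One job multiplies $\Phi$ by at most $e^\lambda\le4$, so stage $s$ increases $Z$ by at most $T_s\ln(4K)$. At the end we have $\lambda|\ell|_\infty\le T_f\ln\Phi=T_f\ln m+Z$. This proves the first bound.

The initial estimate is at most $|\ell^*|_\infty$. After an ending that is not false, the new estimate is at most $(1+\epsilon)|\ell^*|_\infty$. Hence
$$T_f\le(1+\epsilon)|\ell^*|_\infty+\epsilon\sum_{s\text{ ends falsely}}T_s.$$
Since $T_s$ is known when stage $s$ starts, the last term has expectation at most $\epsilon^2\,\mathbb E\sum_sT_s\le2\epsilon\,\mathbb ET_f$. Rearranging gives the second bound. ∎

## 3 Adaptive online adversaries

We first present an algorithm and then show that its ratio is optimal. Like Balance [10], it samples from a Wardrop equilibrium on parallel links. Its latencies, however, are linear and depend on the realized loads.

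Algorithm $(\varphi,\rho)$-Lottery uses a convex, strictly increasing function $\varphi$ on $[0,\infty)$ and a number $\rho\in(1,\beta)$. When job $i$ arrives, it computes for each $j\in M_i$
$$\delta_{ij}=\varphi(\Lambda_{i-1,j}+w_{ij})-\varphi(\Lambda_{i-1,j}),\qquad x_{ij}=\frac{(S/\delta_{ij}-1)^+}{\rho-1},$$
where $S$ is chosen so that $\sum_jx_{ij}=1$. It then sends the job to machine $j$ with probability $x_{ij}$. The vector $x_i$ is the equilibrium flow for the latencies $z\mapsto\delta_{ij}(1+(\rho-1)z)$.

**LEMMA 3.1.** *If $|M_i|\le d$, then every $k\in M_i$ satisfies*
$$\Big(1+\frac{\rho-1}d\Big)\sum_jx_{ij}\delta_{ij}\le\delta_{ik}\big(1+(\rho-1)x_{ik}\big).$$

*Proof.* The right-hand side is at least $S$. Also, $x_{ij}\delta_{ij}=Sf(x_{ij})$ for the concave function $f(z)=z/(1+(\rho-1)z)$, which has $f(0)=0$. Pad $x_i$ with zeros to length $d$. Jensen's inequality gives $\sum_jf(x_{ij})\le df(1/d)=(1+\frac{\rho-1}d)^{-1}$. ∎

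The next lemma extends the analysis of the greedy algorithm in [10]. The new ingredient is that a job placed on the same machine by both players can be charged to the load that the algorithm already has there.

**LEMMA 3.2.** *Run Lottery from arbitrary initial loads against an adaptive online adversary with $d$ choices. Let $\Phi_0$ and $\Phi$ be the initial and final values of $\sum_j\varphi(\Lambda_{ij})$, and let $\ell^*$ count only the jobs of this run. Then*
$$\frac{\beta-\rho}{\beta-1}\,\mathbb E\Phi\le\Big(1+\frac{\rho-1}d\Big)\Phi_0+\mathbb E\sum_j\sup_{u\ge0}\big(\varphi(u+\ell_j^*)-\rho\varphi(u)\big).$$

*Proof.* Let $X_i$ indicate that the algorithm puts job $i$ on $k_i$. The machine $k_i$ is fixed before the algorithm draws, so $X_i$ has conditional mean $x_{ik_i}$. Applying Lemma 3.1 with $k=k_i$ and summing over the jobs gives
$$\Big(1+\frac{\rho-1}d\Big)(\mathbb E\Phi-\Phi_0)\le\mathbb E\sum_i\delta_{ik_i}\big(1+(\rho-1)X_i\big).\tag{3.1}$$

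Fix an outcome and a machine $j$. Among the jobs with $k_i=j$, let those with $X_i=1$ have total weight $s$, and let the others have total weight $t$. Thus $s+t=\ell_j^*$.

Each $\delta_{ij}$ is the increment of $\varphi$ over an interval of length $w_{ij}$. By convexity, moving an interval to the right does not decrease this increment. The intervals of the jobs with $X_i=1$ are non-overlapping and lie in $[0,\Lambda_j]$, so they can be moved right to tile $[\Lambda_j-s,\Lambda_j]$. The other intervals start at or before $\Lambda_j$, so they can be moved right to tile $[\Lambda_j,\Lambda_j+t]$. With $u=\Lambda_j-s\ge0$, the contribution of machine $j$ to the sum in (3.1) is therefore at most
$$\rho\big(\varphi(\Lambda_j)-\varphi(u)\big)+\varphi(\Lambda_j+t)-\varphi(\Lambda_j)=(\rho-1)\varphi(\Lambda_j)+\varphi(u+\ell_j^*)-\rho\varphi(u).$$
Sum over $j$ and move $(\rho-1)\mathbb E\Phi$ to the left of (3.1). Since $1-1/d=1/(\beta-1)$, the coefficient of $\mathbb E\Phi$ becomes $1-\frac{\rho-1}{\beta-1}=\frac{\beta-\rho}{\beta-1}$. ∎

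**THEOREM 3.1.** *Let $p>1$ and $d\ge2$. On unrelated machines with $d$ choices, Lottery with $\varphi(z)=z^p$ and $\rho=\beta^{1-1/p}$ is $R_{p,d}$-competitive under the $L_p$ norm against adaptive online adversaries.*

*Proof.* Put $r=\beta^{1/p}$, so that $\rho=r^{p-1}$ and $\beta-\rho=r^{p-1}(r-1)$. For $u,v\ge0$, convexity gives
$$(u+v)^p=\Big(\frac1r\cdot ru+\frac{r-1}r\cdot\frac{rv}{r-1}\Big)^p\le\rho u^p+\Big(\frac r{r-1}\Big)^{p-1}v^p.$$
Lemma 3.2 with $\Phi_0=0$ now yields
$$\frac{r^{p-1}(r-1)}{\beta-1}\,\mathbb E|\Lambda|_p^p\le\Big(\frac r{r-1}\Big)^{p-1}\mathbb E|\ell^*|_p^p.$$
This is the claim, because $R_{p,d}^p=(\beta-1)/(r-1)^p$. ∎

A truncation argument in the manner of Lenglart [18] shows that the leading constant is the same for expected norms.

**COROLLARY 3.1.** *In the setting of Theorem 3.1, $\mathbb E|\Lambda|_p\le p^{1/p}R_{p,d}\,\mathbb E|\ell^*|_p$.*

*Proof.* Let $A=|\Lambda|_p^p$ and $B=pR_{p,d}^p|\ell^*|_p^p$. For $y>0$, the adversary can stop just before the first job that would make $B$ exceed $y$. Theorem 3.1 for this stopped adversary gives
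$$\mathbb E\min\{A,y\}\le\tfrac1p\,\mathbb E\min\{B,y\}+y\Pr[B>y].$$
Let $a=1/p$, multiply by $a(1-a)y^{a-2}$, and integrate over $y>0$. Since $a(1-a)\int_0^\infty\min\{A,y\}y^{a-2}dy=A^a$, we get $\mathbb EA^a\le a\,\mathbb EB^a+(1-a)\mathbb EB^a=\mathbb EB^a$. ∎

We now turn to the lower bound. It uses geometrically growing weights, as in [10]. The adversary there always takes the machine that the algorithm left free. Ours must guess, and it reuses every machine that neither player took.

Fix $r\ge1$ and let $h_t=\sum_{s=0}^{t-1}r^s$. Phase $t=0,1,\ldots$ starts with a pool of $N_t$ machines, where $N_0=m$. Each machine in the pool has load $h_t$ for the algorithm and load $0$ for the adversary. While the pool has at least $d$ machines, the adversary repeats these steps.

1. It releases a job of weight $r^t$ on some $d$ machines of the pool, and takes one of them uniformly at random.
2. Once the algorithm has moved, the machines chosen by the two players leave the pool.
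3. If these machines differ, the algorithm's machine is *promoted* to the pool of phase $t+1$.

The adversary puts at most one job on each machine, and $N_{t+1}\le N_t/2$ always holds.

**LEMMA 3.3.** *Suppose a phase starts with $N\ge d^{3/2}$ machines. For any algorithm, with conditional probability at least $1-N^{-1/3}$, the number $n$ of jobs and the number $P$ of promotions in the phase satisfy*
$$|P-(1-1/d)n|\le N^{2/3}\qquad\text{and}\qquad|\beta P-N|\le3N^{2/3}.$$

*Proof.* Given the past and the algorithm's current choice, a job causes a promotion with probability $1-1/d$. So the promotions are independent trials, which we extend to $N$ trials with dummy ones. By Kolmogorov's maximal inequality, with probability at least $1-N^{-1/3}$ all partial sums are within $N^{2/3}$ of their means. This gives the first bound.

Since $\beta=1+\frac d{d-1}$, the first bound implies $|n+P-\beta P|\le2N^{2/3}$. The phase removes $n+P$ machines from the pool, so $N-d<n+P\le N$. The second bound follows. ∎

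**THEOREM 3.2.** *Let $p>1$, $d\ge2$ and $\epsilon>0$. For sufficiently large $m$, no randomized algorithm is $(R_{p,d}-\epsilon)$-competitive under the $L_p$ norm against adaptive online adversaries, even for restricted assignment with $d$ choices. The same holds for expected norms.*

*Proof.* Take $r=\beta^{1/p}$ and run a fixed number $H$ of phases. Let $m\to\infty$ and put $\eta=d/(2d-1)$. By Lemma 3.3, with probability $1-o(1)$ every phase $t<H$ has $(\eta+o(1))\beta^{-t}m$ jobs, and a fraction $1-1/d+o(1)$ of them cause promotions. In that case,
$$|\ell^*|_p^p/m=\eta\sum_{t<H}\beta^{-t}r^{tp}+o(1)=\eta H+o(1).$$
Consider the machine that the adversary takes for a job of phase $t$. Its final load for the algorithm is $h_t$ if the job caused a promotion, and $h_{t+1}$ otherwise. Counting only these machines,
$$|\Lambda|_p^p/m\ge\eta\sum_{t<H}\beta^{-t}\Big(\big(1-\tfrac1d\big)h_t^p+\tfrac1dh_{t+1}^p\Big)-o(1).\tag{3.2}$$
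Both normalized costs are always at most $h_H^p$. These estimates therefore pass to their expectations, and to the expectations of their $p$-th roots.

As $t\to\infty$, we have $\beta^{-t}h_t^p\to(r-1)^{-p}$. Hence the summand in (3.2) tends to
$$\frac{1+(\beta-1)/d}{(r-1)^p}=\frac{\beta-1}{(r-1)^p}=R_{p,d}^p.$$
Its average over $t<H$ has the same limit as $H\to\infty$. It remains to choose $H$ large and then $m$ large. ∎

Letting $d\to\infty$ extends the deterministic lower bound of [10] to randomized algorithms.

**COROLLARY 3.2.** *With no bound on the numbers of choices and machines, the ratio $1/(2^{1/p}-1)$ of the greedy algorithm is optimal among randomized algorithms against adaptive online adversaries, for every $p>1$.*

The same algorithm and construction settle the leading constant for the makespan.

**THEOREM 3.3.** *For fixed $d\ge2$, the optimal makespan ratio on $m$ unrelated machines with $d$ choices against adaptive online adversaries is $(1+o(1))\log_\beta m$. The lower bound holds for unit weights.*

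*Proof.* For the upper bound, use the stage scheme with $\epsilon=1/\sqrt{\ln m}$, $\rho=\beta-\epsilon$ and $\lambda=\ln\rho$. The routine is Lottery with $\varphi(z)=\rho^{z/T}$.

Condition on the history at the start of a stage. Stop the adversary when the stage ends, or just before the first job after which its makespan would exceed $T$, whichever comes first. This is a legitimate adaptive online adversary, since it knows $k_i$ before the algorithm moves. Its machines are never deleted from the sets $M_i$, and its loads in this run are at most $T$. Every supremum in Lemma 3.2 is then at most $0$, so $\mathbb E\Phi\le4\Phi_0/\epsilon$. A false ending requires $\Phi>K\Phi_0$ in the stopped run. By Markov's inequality this has probability at most $\epsilon$, and Lemma 2.1 applies.

For the lower bound, take $r=1$ and run phases as long as $N_t\ge\ln m$. Let $H$ be their number. The pool at least halves in each phase, so $\sum_{t<H}N_t^{-1/3}\le5(\ln m)^{-1/3}$. Hence, with probability $1-o(1)$, the bounds of Lemma 3.3 hold in all phases. For large $m$ they give
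$$\ln m>N_H\ge m\beta^{-H}\prod_{t<H}\big(1-3N_t^{-1/3}\big)\ge m\beta^{-H}/2.$$
So the last pool is non-empty, and its machines have load $H\ge\log_\beta\frac m{2\ln m}$. The adversary's makespan is $1$. ∎

## 4 Oblivious adversaries

Against an oblivious adversary we compute a fractional schedule deterministically and round it with dependent choices. The fractional algorithm keeps a separate account for every price level. This device comes from online allocation with free disposal [11, 14], and the comparison with the optimum is a form of convex duality, as in [15]. The constant $\alpha$ also occurs in the ratio $1-1/\alpha$ of Buchbinder et al. [9] for ad allocation with bounded degree.

Algorithm Offer has a parameter $\epsilon\in(0,1)$, fees $\pi_{ij}\ge0$, and a non-decreasing *capacity* $\kappa_j:(0,\infty)\to[0,\infty)$ for each machine. We require that $\int_0^1\kappa_j(\theta)\,d\theta/\theta<\infty$, and that each permissible weight $w_{ij}$ is at most $\kappa_j(\theta)$ for large $\theta$.

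Job $i$ chooses a price $S_i>0$ and offers $(S_i-\pi_{ij})^+$ to every machine $j\in M_i$. Let $g_j(\theta)$ be the minimum of $\kappa_j(\theta)$ and the total weight of the jobs that have so far offered machine $j$ at least $\theta$ per unit of weight. Define
$$U_j=\int_0^\infty g_j(\theta)\,d\theta,\qquad V_j=\int_0^\infty g_j(\theta)\,\frac{d\theta}\theta.$$
The price $S_i$ is the smallest positive number for which the increases caused by job $i$ satisfy
$$\sum_{j\in M_i}\Delta U_j=(1-\epsilon)S_i.\tag{4.1}$$
It exists because each $\Delta U_j$ is continuous in the price $S$, is $o(S)$ as $S\to0$, and is $S-O(1)$ as $S\to\infty$. The algorithm sets $q_{ij}=\Delta U_j/S_i$ and splits the job into fractions $x_{ij}$ proportional to $\ln\frac1{1-q_{ij}}$.

The number of choices enters the analysis of the fractional loads only through
$$\Gamma=-d\ln\Big(1-\frac{1-\epsilon}d\Big),\qquad\text{which satisfies}\quad\max\{1-\epsilon,\ \ln\alpha-2\epsilon\}\le\Gamma\le\ln\alpha.$$

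**LEMMA 4.1.** *On an instance with $d$ choices, the following hold after every job.*

1. *$\sum_ix_{ij}w_{ij}\le V_j/\Gamma$.*
2. *If $\int_0^\tau\kappa_j(\theta)\,d\theta=U_j$, then $V_j\le\int_0^\tau\kappa_j(\theta)\,d\theta/\theta$.*
3. *$\sum_jU_j=(1-\epsilon)\sum_iS_i$, and every schedule $(k_i)$ with loads $\ell^*$ satisfies*
$$\epsilon\sum_iS_i\le\sum_i\pi_{ik_i}+\sum_j\int_0^\infty(\ell_j^*-\kappa_j(\theta))^+d\theta.$$

*Proof.* The increase of $g_j$ due to job $i$ takes values in $[0,w_{ij}]$, vanishes beyond $S_i/w_{ij}$, and has integral $q_{ij}S_i$. Since $1/\theta$ is decreasing, $\Delta V_j$ is smallest when this mass lies as far right as possible. Thus
$$\Delta V_j\ge w_{ij}\int_{(1-q_{ij})S_i/w_{ij}}^{S_i/w_{ij}}\frac{d\theta}\theta=w_{ij}\ln\frac1{1-q_{ij}}.$$
There are at most $d$ numbers $q_{ij}$, and they sum to $1-\epsilon$. By convexity, $\sum_j\ln\frac1{1-q_{ij}}\ge\Gamma$. Hence $x_{ij}w_{ij}\le\Delta V_j/\Gamma$, which gives Property 1.

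For Property 2, we have $0\le g_j\le\kappa_j$. For a given $U_j$, the value $V_j$ is largest when the mass of $g_j$ lies as far left as possible.

The equality in Property 3 is the sum of (4.1) over the jobs. For the inequality, let $y_j(\theta)$ be the weight of the jobs with $k_i=j$ that offered machine $j$ at least $\theta$ per unit. Then $\min\{y_j,\kappa_j\}\le g_j$ and $y_j\le\ell_j^*$. Therefore
$$\sum_{i:k_i=j}(S_i-\pi_{ij})^+=\int_0^\infty y_j(\theta)\,d\theta\le U_j+\int_0^\infty(\ell_j^*-\kappa_j(\theta))^+d\theta.$$
Sum over $j$ and substitute the equality. ∎

To round, we apply Theorem 2.1 to one binary digit at a time, following Lovász et al. [19].

**LEMMA 4.2.** *Consider jobs and fractional assignments $x_i$ that are fixed in advance and revealed online. Let $\mu_j=\sum_ix_{ij}w_{ij}$ and $W_j=\max\{w_{ij}:x_{ij}>0\}$, with $\max\emptyset=0$. There is an online randomized rounding such that $\|\Lambda_j-\mu_j\|_{\psi_2}\le30W_j$ for every $j$.*

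*Proof.* Let $B_{ij}=\max\{w_{i'j}:i'\le i,\ x_{i'j}>0\}$. First replace $x_i$ by a probability vector with dyadic rational entries, without enlarging its support and changing each entry by at most $2^{-i}$. Over all jobs, this changes the load of $j$ by a constant of absolute value at most $W_j$.

We keep an independent copy of the algorithm of Theorem 2.1 for each level $h\ge1$. Job $i$ passes through the levels from its finest digit down to $h=1$. On entering level $h$, its entries are multiples of $2^{-h}$ and sum to $1$, so an even number of them are odd multiples. Pair these entries by a fixed rule. For each pair $(j,j')$, give copy $h$ the vector
$$\frac1{\sqrt2}\Big(\frac{w_{ij}}{B_{ij}}e_j-\frac{w_{ij'}}{B_{ij'}}e_{j'}\Big),$$
where $e_j$ is the $j$-th unit vector. If the sign returned is $\xi$, add $\xi2^{-h}$ to entry $j$ and subtract it from entry $j'$. The entries stay non-negative, and zero entries stay zero. After level $1$ the vector is integral.

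Fix $h$ and $j$, and condition on the copies of all finer levels. The input of copy $h$ is then fixed. Let $P_i$ be coordinate $j$ of its signed sum after job $i$, so that $\|P_i\|_{\psi_2}\le10$. If there are $n$ jobs, level $h$ changes the load of $j$ by $\sqrt2\,2^{-h}$ times
$$\sum_{i\le n}B_{ij}(P_i-P_{i-1})=B_{nj}P_n-\sum_{i<n}(B_{i+1,j}-B_{ij})P_i.$$
The numbers $B_{ij}$ are deterministic and non-decreasing in $i$. So this expression has subgaussian norm at most $20W_j$, conditionally and hence also unconditionally. Adding the levels and the initial change gives at most $(20\sqrt2+1/\sqrt{\ln2})W_j\le30W_j$. ∎

**THEOREM 4.1.** *For $p\ge2$ and $d\ge2$, there is a randomized algorithm for unrelated machines with $d$ choices whose ratio under the $L_p$ norm against oblivious adversaries is at most $p/\ln\alpha+O(d^{1/p}\sqrt p)$.*

*Proof.* Run Offer with $\epsilon=1/p$, fees $\pi_{ij}=w_{ij}^p$, and the common capacity $\kappa(\theta)=(\theta/p)^{1/(p-1)}$. Round its output by Lemma 4.2.

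For every $v\ge0$ we have $\int_0^\infty(v-\kappa(\theta))^+d\theta=v^p$. Also, $\sum_i\pi_{ik_i}\le|\ell^*|_p^p$. Property 3 of Lemma 4.1 gives
$$\sum_iS_i\le2p\,|\ell^*|_p^p,\qquad\sum_jU_j\le2(p-1)|\ell^*|_p^p.\tag{4.2}$$
Next, $\int_0^\tau\kappa(\theta)\,d\theta=(p-1)\kappa(\tau)^p$ and $\int_0^\tau\kappa(\theta)\,d\theta/\theta=(p-1)\kappa(\tau)$. So Property 2 gives $V_j^p\le(p-1)^{p-1}U_j$. By Property 1 and (4.2),
$$|\mu|_p\le\frac{2^{1/p}(p-1)}\Gamma|\ell^*|_p\le\frac p\Gamma|\ell^*|_p\le\Big(\frac p{\ln\alpha}+4\Big)|\ell^*|_p.$$
The last step uses $\ln\alpha-\Gamma\le2/p$, $\Gamma\ge1/2$ and $\ln\alpha\ge1$.

If $x_{ij}>0$, then job $i$ made a positive offer to machine $j$, so $w_{ij}^p<S_i$. By (4.2), $|W|_p^p\le d\sum_iS_i\le2dp\,|\ell^*|_p^p$. Finally, Minkowski's inequality and Lemma 4.2 give
$$(\mathbb E|\Lambda|_p^p)^{1/p}\le|\mu|_p+O(\sqrt p)\,|W|_p,$$
and the theorem follows since $(2p)^{1/p}\le2$. ∎

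The matching lower bound combines random elimination (see [5, 20]) with the geometric weights of [10].

**THEOREM 4.2.** *Let $p>1$, $d\ge2$ and $\epsilon>0$. For sufficiently large $m$, every randomized algorithm for restricted assignment with $d$ choices has ratio at least*
$$\frac1{d\big(1-(1-1/d)^{1/p}\big)}-\epsilon\ \ge\ \frac p{\ln\alpha}-\epsilon$$
*under the $L_p$ norm against oblivious adversaries. This holds also for expected norms, and even if the algorithm may split jobs.*

*Proof.* Let $\sigma=d/(d-1)$, $r=\sigma^{1/p}$ and $h_t=\sum_{s=0}^{t-1}r^s$. Start with $N=d^H$ active machines. In phase $t=0,\dots,H-1$, partition the active machines into groups of size $d$ and release one job of weight $r^t$ on each group. Then retire a uniformly random member of each group. This distribution on inputs does not depend on the algorithm.

Phase $t$ retires $N\sigma^{-t}/d$ machines. Putting each job on the retired member of its group gives $|\ell^*|_p^p=HN/d$.

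Whatever the algorithm does, the jobs of phase $t$ raise the average load of the active machines by $r^t/d$. Given the loads, each active machine is then retired with probability $1/d$. By induction, both the machines retired in phase $t$ and the survivors have expected average load $h_{t+1}/d$. Replacing the loads in each retired set by their average does not increase the norm. Jensen's inequality therefore gives
$$\big(\mathbb E|\Lambda|_p\big)^p\ge\frac Nd\sum_{t<H}\Big(\frac{h_{t+1}}{d\,r^t}\Big)^p.$$
As $t\to\infty$, the ratio $h_{t+1}/(dr^t)$ tends to $1/(d(1-1/r))$. For large $H$, some input in the support thus forces the first bound. The comparison with $p/\ln\alpha$ follows from $1-1/r\le\ln r$. ∎

**THEOREM 4.3.** *For fixed $d\ge2$, the optimal makespan ratio on $m$ unrelated machines with $d$ choices against oblivious adversaries is $(1+o(1))\log_\alpha m$. The lower bound holds for unit weights.*

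*Proof.* For the upper bound, use the stage scheme on the fractional loads, with $\epsilon=1/\sqrt{\ln m}$ and $\lambda=\Gamma$. At the start of a stage, let $\theta_j=e^{\Gamma\ell_j/T}$, so that $\Phi_0=\sum_j\theta_j$. Start a fresh run of Offer with no fees, where $\kappa_j(\theta)=0$ for $\theta\le\theta_j$ and $\kappa_j(\theta)=T$ for $\theta>\theta_j$.

Property 2 of Lemma 4.1 gives $V_j\le T\ln(1+U_j/(T\theta_j))$. By Property 1, the loads during the stage satisfy
$$e^{\Gamma\ell_j/T}\le\theta_je^{V_j/T}\le\theta_j+U_j/T.$$
As long as the adversary's makespan is at most $T$, its machines are not deleted, and Property 3 gives $\sum_jU_j\le\frac{1-\epsilon}\epsilon T\sum_j\theta_j$. Hence $\Phi\le\Phi_0/\epsilon$, and no stage ends falsely.

By Lemma 2.1, the fractional makespan is at most $(1+o(1))\log_\alpha m\cdot|\ell^*|_\infty$. Every weight used is at most $T_f=O(|\ell^*|_\infty)$. The fractional schedule is deterministic, so Lemma 4.2 applies to it. The rounding adds $O(\sqrt{\log m})\,|\ell^*|_\infty$ to the expected makespan.

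For the lower bound, use the construction of Theorem 4.2 with $r=1$ and all $m$ machines. Before each phase, discard a uniformly random set of fewer than $d$ active machines so that their number becomes divisible by $d$. This preserves the expected average load. The numbers of active machines satisfy $N_{t+1}\ge N_t/\sigma-d$, so $N_t\ge m\sigma^{-t}-d^2$. At least $\log_\sigma(m/(2d^2))$ phases can therefore be played, and each adds $1/d$ to the expected average load. The expected makespan is at least $\log_\alpha(m/(2d^2))$, while the optimum is $1$. ∎

We close the section by showing that dependent choices are necessary in Theorem 4.3. An algorithm makes *independent choices* if it computes the probabilities $x_{ij}$ deterministically from the first $i$ jobs and draws the machines of different jobs independently. Balance [10] is such an algorithm for every setting of its parameters. Borst and Kashaev [8] proved a lower bound for this class under the $L_2$ norm.

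**THEOREM 4.4.** *For fixed $d\ge2$, every algorithm with independent choices has makespan ratio at least $(1-o(1))\log_\beta m$ against oblivious adversaries, even for unit weights and $d$ choices.*

*Proof.* Fix $b>\beta$ and $\epsilon\in(0,1)$, and put
$$L=(1-\epsilon)\log_bm,\qquad\zeta=\frac{d-1+(b-1)(1-1/d)}d>1.$$
For the unit jobs released so far, let
$$\phi_j=\mathbb Eb^{\Lambda_j}=\prod_i\big(1+(b-1)x_{ij}\big),\qquad\nu_j=\sum_i\frac{bx_{ij}}{1+(b-1)x_{ij}}.$$
Define the tilted law of $\Lambda_j$ by $\widetilde\Pr[\Lambda_j=t]=b^t\Pr[\Lambda_j=t]/\phi_j$. Under this law, $\Lambda_j$ is a sum of independent Bernoulli variables with total mean $\nu_j$. Jensen's inequality gives $1/\phi_j=\widetilde{\mathbb E}b^{-\Lambda_j}\ge b^{-\nu_j}$, so $1\le\phi_j\le b^{\nu_j}$.

Call a machine that has not been retired *open* if $\nu_j<L$, and *full* otherwise. While there are $d$ open machines whose values $\phi_j$ lie in a common interval $[\zeta^s,\zeta^{s+1})$ with $s$ an integer, release a unit job on them. Then retire the one to which the algorithm gave the least probability. The resulting sequence is finite and does not depend on the algorithm's draws. Its optimal makespan is $1$.

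The $d-1$ survivors of a step receive total probability at least $1-1/d$. Their new values $\phi_j$ therefore sum to at least
$$\zeta^s\big(d-1+(b-1)(1-1/d)\big)=d\zeta^{s+1},$$
which exceeds the previous sum over all $d$ machines. So the sum of $\phi_j$ over unretired machines is always at least $m$. At the end, each interval contains fewer than $d$ open machines, so the open machines contribute $O(b^L)=o(m)$. For large $m$, the full machines contribute at least $m/2$.

A full machine has $L\le\nu_j\le L+1$. For large $m$, Chebyshev's inequality gives $\widetilde\Pr[|\Lambda_j-L|\le\epsilon L]\ge1/2$, and hence
$$\Pr[\Lambda_j\ge(1-\epsilon)L]\ge\tfrac12\phi_jb^{-(1+\epsilon)L}.$$
Let $Y$ count the machines with load at least $(1-\epsilon)L$. Summing over the full machines gives $\mathbb EY\ge m^{\epsilon^2}/4$.

When balls are thrown independently with arbitrary probabilities, the bin loads are negatively associated [12]. So the indicators that make up $Y$ have non-positive covariances, and $\operatorname{Var}Y\le\mathbb EY$. It follows that $\Pr[Y=0]\le1/\mathbb EY=o(1)$. The expected makespan is at least $(1-o(1))(1-\epsilon)^2\log_bm$, and $\epsilon>0$ and $b>\beta$ were arbitrary. ∎

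## 5 Extensions and open problems

Since $d$ is arbitrary in Theorem 4.4, independent choices have makespan ratio at least $(1-o(1))\log_2m$ on general instances. No tuning of Balance can therefore improve on the leading constant of the deterministic lower bound of [5].

The main remaining question is the exact ratio against oblivious adversaries for finite $p$. For $p=d=2$, Theorems 4.2 and 3.1 place its square between $3/2+\sqrt2\approx2.91$ and $2+\sqrt3\approx3.73$. We also do not know whether the factor $p^{1/p}$ in Corollary 3.1 can be removed, or what the second-order terms in Theorems 3.3 and 4.3 are.

Finally, Lottery needs only the current loads, whereas our algorithms for oblivious adversaries store the past offers and use vector balancing. The algorithm of [17] is not efficient, although Aden-Ali [1] has given a linear-time algorithm with a similar guarantee. It would be interesting to reach $(1+o(1))\log_4m$ for graph balancing by a direct combinatorial rule.
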